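# Piecewise Strong Convexity as Friction: Nuisance Features Trap ReLU Gradient Flow at Weak Symmetric Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient flow on a ReLU network can remain forever at a strict saddle of the population loss. We consider networks of any depth, trained with square loss and weight decay on $N$ samples. Each input has a fixed number of core features and many nearly orthogonal nuisance features of total variance $T\ll N$. We assume that the data have a reflection symmetry, and that the population flow reaches a symmetric saddle along a symmetric path satisfying two transversality conditions. The weights that break the symmetry are initialized with variance $1/T$. Suppose the negative curvature of the saddle is below a threshold independent of $N$ and $T$. Then for $N\le T^{3/2-\delta}$, with high probability, training stays within $O(T/N)$ of that path for all time. The exponent $3/2$ is sharp, whereas a network with a smooth activation escapes once $N\gg T\log T$. The cause is piecewise strong convexity. It forces the negative curvature to come from concave kinks, and crossing these kinks dissipates energy however slowly the weights move.

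## 1 Introduction

A common explanation for the success of non-convex training has two steps. First, gradient methods avoid strict saddles, meaning critical points with a direction of negative curvature [1, 2]. Second, once the sample size exceeds the dimension by a logarithmic factor, a smooth empirical loss inherits the critical points of the population loss together with their indices [3]. ReLU networks are not smooth. Does their training still escape the strict saddles of the population loss? If so, how much data does that take?

Milne [4] proved that the weight-decay regularized loss of a ReLU network is piecewise strongly convex on an explicit set of weights. He also measured positive curvature along training trajectories, and suggested that this helps to explain why first-order methods work. In the first-layer weights, piecewise strong convexity holds everywhere, since the network is affine in these weights once its activation pattern is frozen. The population loss can nevertheless have negative curvature in the same directions. In the empirical loss, all of that curvature is carried by the kinks between the pieces.

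Our contribution is to show that curvature carried by kinks can fail to move gradient flow. Nuisance features let each sample shift its own preactivations by about $h=T/N$. When a sample crosses a concave kink, this shift jumps to a new equilibrium and energy is lost. Summed over the samples, the loss is proportional to the distance travelled, as in dry friction.

We apply this to sufficiently weak symmetric saddles, approached along a transversal path. With symmetry-breaking weights initialized at variance $1/T$, we prove that

1. a ReLU network is trapped for all time when $T\ll N\le T^{3/2-\delta}$;
2. it escapes when $N\gg T^{3/2}$;
3. it escapes already for $N\gg T\log T$ if the nuisance features are deleted, and so does a smooth network that keeps them.

In the first regime the empirical and population forces on the core weights differ by $O(T/N)\to0$, and the curvature of the saddle is fixed. Even so, the two flows have different long-time behaviour.

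### 1.1 Related Work

It is known that non-smooth empirical losses can have local minima which the population loss lacks [5]. Most recently, Wang, Díaz and Jiang [6] used Kac–Rice formulas to show that a benign population landscape need not transfer to a non-smooth empirical loss. For smooth losses, see [3, 7]. The existence of extra minima does not imply that training finds them. In complex phase retrieval, for example, Waldspurger [8] observed stagnation points and conjectured that random initialization avoids them. Our results concern the trajectory itself, over an infinite time horizon.

Inputs made of a few informative features and a high-dimensional, nearly orthogonal remainder are standard in work on benign overfitting [9, 10]. In our regime the remainder changes each prediction by only $O(T/N)$, so the labels are not memorized.

The idea that many small bistable elements produce dry friction goes back to Prandtl [11] and has been developed in mechanics [12, 13]. We borrow that idea. Our task is to derive such a structure from a deep network with both convex and concave kinks, and to show that the flow arrives close enough to the saddle for friction to hold it.

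## 2 Summary of Results

We state the results informally here. Assumptions (A1)–(A4) are given in Section 3.

**Theorem 1.** *Assume symmetric data, nearly orthogonal nuisance features, and a transversal symmetric population trajectory that converges to a saddle with sufficiently small negative curvature. Let $h=T/N$ be small, and let $N^{-1/2}$ and the initial distance to this trajectory be at most $h^{1+\delta}$. Then with high probability gradient flow stays within $O(h)$ of the trajectory forever.*

Theorem 3 is the precise version. Section 3.1 studies averages over the kinks. Section 3.2 shows that, while the flow moves quickly, symmetry cancels most of the force produced by the nuisance features. The flow therefore arrives within $O(h)$ of the saddle. Section 3.3 shows that leaving would cost more energy than the saddle can supply.

**Theorem 2.** *In the same setting, a small Gaussian initialization of scale $\sigma\gg\sqrt{\log N/N}$ escapes any fixed strict saddle if $\sigma\gg h$. For a smooth activation, the last condition can be replaced by $h\to0$.*

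This is made precise in Section 3.4. Section 4 constructs problems that satisfy all the assumptions.

## 3 Theoretical Results

Let $y(a,W)$ be a fully connected network with $H\ge1$ hidden ReLU layers, biases, and a linear scalar output. Here $a\in\mathbb R^d$ is the core input, and $W\in\mathbb R^m$ collects the weights and biases. We identify $\mathbb R^{n_1}$ with the subspace of first-layer biases and write $\Pi$ for the projection onto it.

Sample $i$ also has nuisance features $\xi_i\in\mathbb R^D$, which enter the first layer through weights $V\in\mathbb R^{D\times n_1}$. Their effect is to shift the biases by $p_i=V^T\xi_i$. For fixed $\lambda>0$, the training loss is
$$
\ell_\lambda(W,V)=\frac1N\sum_{i=1}^N\ell_i(W+p_i)+\frac\lambda2\big(|W|^2+|V|^2\big),\qquad \ell_i(W)=\tfrac12\big(y(a_i,W)-f_i\big)^2 .
$$
We write $\ell$ for the loss of a generic sample and $L(W)=\mathbb E\,\ell(W)+\frac\lambda2|W|^2$ for the population loss.

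**(A1) Symmetric data.** The pairs $(a_i,f_i)$ are i.i.d. The input has a Lipschitz, compactly supported density $\rho$. The label is $f=f_*(a,\omega)$, where $\omega$ is independent noise and $f_*$ is bounded by $B$ and $B$-Lipschitz in $a$. Writing $a=(a',x)$, both $\rho$ and $f_*$ are even in $x$.

We call the first-layer weights on $x$ *odd* and all other coordinates of $W$ *even*. The function $L$ is unchanged when the odd weights change sign.

**(A2) Nuisance features.** $\max_i\sum_j|\langle\xi_i,\xi_j\rangle-T\delta_{ij}|\le T/\sqrt N$.

This holds with high probability for independent $\xi_i\sim\mathcal N(0,\frac TDI)$ when $D\ge N^4$. It holds exactly when the samples have disjoint sets of rare features with $|\xi_i|^2=T$. We put
$$
h=T/N,\qquad \varepsilon=\sqrt{\log N/N}.
$$

Let $z_\nu(a,W)$ be the preactivation of hidden neuron $\nu$. Let $z_\nu^S$ be the same quantity with all ReLU switches frozen at a pattern $S$; it is affine in $a$ and polynomial in $W$. Call $W$ *regular* if, for every $S$ and every $a\in\operatorname{supp}\rho$, those $z^S_\nu(\cdot,W)$ that vanish at $a$ have linearly independent gradients. Regularity is an open condition. It holds for almost every $W$, by Sard's theorem applied to the biases.

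**(A3) A symmetric path.** There is a non-constant solution of $\dot{\bar W}_t=-\nabla L(\bar W_t)$, with zero odd weights, that converges to a point $W^*$. The path and its limit are regular. The even block of $\mathbf H=\nabla^2L(W^*)$ is positive definite.

**(A4) The kinks move.** Let $(W,e)$ lie in the closure of $\{(\bar W_t,\dot{\bar W}_t/|\dot{\bar W}_t|)\}$. If $z_\nu^S(\cdot,W)$ vanishes somewhere on $\operatorname{supp}\rho$, then the affine function $\partial_ez_\nu^S(\cdot,W)$ is not a multiple of $z_\nu^S(\cdot,W)$.

Let $\mu=\max(0,-\lambda_{\min}(\mathbf H))$, so that $W^*$ is a strict saddle exactly when $\mu>0$.

A *gradient flow* is a locally absolutely continuous curve with $-(\dot W,\dot V)\in\partial\ell_\lambda(W,V)$ almost everywhere, where $\partial$ is the limiting subdifferential. Such a curve may slide along a convex kink, but at a concave kink it must use a one-sided gradient. For a coercive, locally Lipschitz, semialgebraic loss, these curves exist from every initial point [14] and satisfy [15]
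$$
\tfrac{d}{dt}\ell_\lambda=-|\dot W|^2-|\dot V|^2. \tag{1}
$$
We always take $V(0)=0$. The sum and chain rules [16, 10.6 and 10.9] and (A2) give vectors $g_i\in\partial\ell_i(W+p_i)$ such that, while $W$ stays bounded and $h$ is small,
$$
\dot W=-\lambda W-\frac1N\sum_ig_i,\qquad \dot p_i=-\lambda p_i-h\Pi g_i+O(hN^{-1/2}),\qquad |p_i|\le Ch. \tag{2}
$$

Throughout Sections 3.1–3.3 we assume (A1)–(A4), fix $\delta\in(0,1)$, and suppose that
$$
h\le h_0,\qquad N^{-1/2}\le h^{1+\delta},\qquad |W(0)-\bar W_0|\le h^{1+\delta}. \tag{3}
$$
Constants may depend on $\delta$, the architecture, $\lambda$, $\rho$, $B$, the path $\bar W$ and the even block of $\mathbf H$. They do not otherwise depend on the labels, and in particular not on $\mu$. Lemmas 3–6 hold on a single event of probability at least $1-1/N$.

### 3.1 Averaging over the Kinks

Fix a compact neighbourhood $\Omega$ of the closure of the path, consisting of regular weights. Let $\operatorname{gap}(a,W)=\min_\nu|z_\nu(a,W)|$, and let $\nabla\ell$ denote the gradient with the switches frozen. For a sample-dependent shift $q(a,\omega)$ that is $C^1$ in $a$, put
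$$
\|q\|=\sup(|q|+|\nabla_aq|),\qquad F_q(W)=\mathbb E\,\nabla\ell(W+q).
$$

**Lemma 1.** *On $\Omega$, for $\|q\|\le c$:*

*(i) $\mathbb P(\operatorname{gap}(a,W+q)\le r)\le Cr$, and the probability that two preactivations have modulus at most $r$ is at most $Cr^2$.*

*(ii) $L$ has a Lipschitz Hessian, and $\Psi(W)=\mathbb E|\Pi\nabla\ell(W)|^2$ has a Lipschitz gradient.*

*(iii) The derivative of $F_q-F_0$ has norm at most $C\|q\|$.*

Write $v_t=|\dot{\bar W}_t|$. The next lemma says that a sample which is near a kink now has usually not been near one for long.

**Lemma 2.** *Let $\tau_{t,\varrho}(a)=\int_0^te^{-\lambda(t-s)}1\{\operatorname{gap}(a,\bar W_s)\le\varrho\}\,ds$. For $r\le\varrho$,*
$$
\mathbb E\big[\tau_{t,\varrho}(a)\,1\{\operatorname{gap}(a,\bar W_t)\le r\}\big]\le Cr\sqrt{\varrho/v_t}.
$$

### 3.2 Arrival at the Saddle

Let $t_1$ be the first time at which $v_t=h$. An error of order $h$ in the odd force, acting throughout $[0,t_1]$, could carry the flow beyond the reach of friction. The following lemma rules this out.

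**Lemma 3.** *Let $M$ be a large constant and let $h$ be small in terms of $M$. For almost every $t\le t_1$ such that $|W(s)-\bar W_s|\le Mh$ on $[0,t]$, we have $\dot W=-\nabla L(W)+\mathcal E$ with*
$$
|\mathcal E|\le Ch,\qquad |\mathcal E_{\rm odd}|\le CMh\,(Mh/v_t)^{1/8}+C\varepsilon .
$$
*The constant $C$ does not depend on $M$.*

Put $W_1=W(t_1)$. If the core weights were held at $W_1$, the shift $p_i$ would typically relax to about $q_{i1}=-\frac h\lambda\Pi\nabla\ell_i(W_1)$. Let $R_i=|p_i(t_1)-q_{i1}|$.

**Lemma 4.** *There are constants $\mu_1>0$ and $\theta\in(0,\frac14]$ such that, if $\mu\le\mu_1$, then*
$$
\sup_{t\le t_1}|W(t)-\bar W_t|\le Ch,\qquad R_i\le Ch\min\big\{1,(h/\operatorname{gap}(a_i,W_1))^\theta\big\}.
$$

### 3.3 Friction

Let $K$ be a large constant. Suppose there is a first time $t_2>t_1$ at which $|W(t_2)-W_1|=Kh$. Put $W_2=W(t_2)$ and $\Delta=W_2-W_1$.

Choose $C_1$ so that a preactivation of modulus greater than $C_1Kh$ at $W_1$ keeps its sign on the ball $B(W_1,2Kh)$. Call a sample *far* if all its preactivations exceed this bound, and *simple* if all but one do. On this ball, the output for a simple sample is $y^-+b\max(z,0)$, where $y^-,b,z$ are polynomials in $W$. Its loss therefore has two branches, with
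$$
\ell_i^+-\ell_i^-=(y^--f_i)\,b\,z+\tfrac12b^2z^2. \tag{4}
$$
Let $\gamma_i$ be the value of $(y^--f_i)b$ at $W_1$. The kink is concave when $\gamma_i<0$. A simple sample *snaps* if its switch differs at $W_1$ and $W_2$ and $\gamma_i\le-\gamma_0$. The small constant $\gamma_0$ is fixed in the proof of Lemma 6. Let $\pi$ be the fraction of samples that snap.

**Lemma 5 (Snaps cost energy).** *If $\mu\le\min(\mu_1,K^{-2})$ and $h$ is small in terms of $K$, then*
$$
\pi\le CK^{1-2\theta}h,\qquad |\Delta_{\rm even}|^2\le CKh^2,\qquad \Delta^T\mathbf H\Delta\le CKh^2 .
$$

**Lemma 6 (Piecewise strong convexity forces snaps).** *Under the same conditions, $\pi\ge cKh$ if $K$ is large.*

The constants in these two lemmas do not depend on $K$, so their conclusions are incompatible when $K$ is large.

**Theorem 3 (Trapping).** *Assume (A1)–(A4) and fix $\delta\in(0,1)$. There are constants $\mu_0,h_0,C>0$ with the following property. If $\mu\le\mu_0$ and (3) holds, then with probability at least $1-1/N$ every gradient flow with $V(0)=0$ satisfies*
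$$
\sup_{t\ge0}|W(t)-\bar W_t|\le C\,\frac TN .
$$

*Proof.* Fix $K$ so large that Lemmas 5 and 6 contradict each other, and let $\mu_0=\min(\mu_1,K^{-2})$. Then $t_2$ does not exist, so $|W(t)-W_1|<Kh$ for all $t\ge t_1$. For these times $|\bar W_t-W^*|\le Ch$, by (7) in the appendix. Lemma 4 covers $t\le t_1$ and completes the proof. ∎

### 3.4 Escape

Now let $\mu>0$ and $W(0)=\bar W_0+\sigma Z$, where $Z$ is an independent standard Gaussian vector of odd weights. We say that the flow *escapes* if there is $c>0$ such that, with probability tending to one as $N\to\infty$, it reaches a point where $L(W)\le L(W^*)-c$.

**Theorem 4 (Escape).** *Assume (A1)–(A3), $\mu>0$, $\sigma\to0$ and $\sigma/\varepsilon\to\infty$.*

*(a) The ReLU flow escapes if $\sigma/h\to\infty$. This includes the case $T=0$.*

*(b) Replace the ReLU by a $C^3$ activation, and read (A3) for that network without the regularity requirement. Then the flow escapes whenever $h\to0$.*

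**Corollary 1.** *Assume (A1)–(A4). Fix $0<\delta<\beta<1$, and let $\sigma=T^{-\beta}$, $T\to\infty$ and $N/T\to\infty$. There is $\mu_0>0$ such that, for $0<\mu\le\mu_0$:*

- *if $N\le T^{1+\beta-\delta}$, the conclusion of Theorem 3 holds with probability tending to one;*
- *if $N/T^{1+\beta}\to\infty$, the flow escapes.*

*A smooth network as in Theorem 4(b) escapes if $N/(T^{2\beta}\log T)\to\infty$.*

*Proof.* In the first case $h^{1+\delta/2}\ge T^{-\beta+\delta/2}$. Also $N\le T^{2-\delta}$, which gives $N^{-1/2}\le h^{1+\delta/2}$. Apply Theorem 3 with $\delta/2$. The other statements follow from Theorem 4. ∎

The thresholds quoted in the introduction are the case $\beta=\frac12$. Smaller initializations push the ReLU threshold towards $N=T^2$.

## 4 Examples

Since $\mu_0$ depends on the path, we must check that $\mu$ can be varied while the path stays fixed.

Call teacher weights $W^\circ$ *identifiable* if every hidden neuron has a non-zero bias and a non-zero outgoing weight, and the kernel of $\mathbb E[\nabla y\nabla y^T]$ consists only of the directions that rescale neurons. With one hidden layer, the kernel condition holds when the neurons have distinct hyperplanes that meet $\{\rho>0\}$. For a suitable input domain, identifiability holds on sets of positive measure in many architectures of every depth [17].

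**Proposition 1.** *Take a regular, identifiable teacher that is not locally affine on $\{\rho>0\}$, and let $\lambda$ be small. After appending finitely many core features, there is a family of labels*
$$
f=y(a',W^\circ)+\vartheta\,(x^2-1)\,\chi(a'),\qquad\vartheta\ge0,
$$
*satisfying (A1), (A3) and (A4), with the same path and the same even block for all $\vartheta$. There is $\vartheta_c>0$ such that $W^*$ is a strict saddle exactly when $\vartheta>\vartheta_c$, and $\mu$ is continuous in $\vartheta$.*

Theorem 3 thus applies on an interval $(\vartheta_c,\vartheta_c+c)$ of signal strengths that does not depend on $N$ or $T$. On this interval the population flow begins to use the feature $x$, while the trained weights on $x$ remain $O(T/N)$.

## 5 Conclusion

Piecewise strong convexity confines the negative first-layer curvature of a ReLU loss to its kinks, and nuisance features make those kinks dissipative. At weak symmetric saddles this stops gradient flow permanently, and it raises the sample size needed for escape by a power of the effective dimension $T$.

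We have not computed $\mu_0$, and we make no trapping claim for strongly unstable saddles. It also remains to treat nuisance dimensions $D\ll N$, and to find how much step size or minibatch noise is needed to overcome the friction.

## Appendix

The threshold $h_0$ is chosen last. In Lemmas 3–6, $o(\cdot)$ refers to $h\to0$ with $M$ and $K$ fixed, and (3) gives $\varepsilon\le h^{1+\delta/2}$.

**Proof of Lemma 1.** Condition on $\omega$. Each expectation is a sum, over patterns $S$, of an integral over the set where the functions $z^S_\nu(a,W+q)$ have the signs prescribed by $S$.

Fix $S$. By regularity and compactness, a finite partition of unity reduces the problem to a patch on which each $z_\nu^S$ either stays away from zero or belongs to a family with uniformly independent gradients. Complete this family to a coordinate system using fixed linear functions. In these coordinates the domain of integration is a fixed orthant, and the events in (i) are slabs or intersections of two slabs. This proves (i).

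Leibniz's rule writes the $W$-derivative of $F_q$ or $\Psi$ as an integral over the domain plus integrals over its facets. It does not differentiate $\rho$ or $f_*$. Passing from $(W',0)$ to $(W,q)$ changes the coordinates by $O(|W-W'|+\|q\|)$ in $C^1$. The integrands, written on the fixed orthant and its facets, change by the same order. This proves (ii) and (iii). ∎

**The sampling event.** By Hoeffding's inequality, with probability $1-1/N$ any fixed family of $N^{C}$ uniformly bounded functions has all its empirical means within $C\varepsilon$ of their expectations. We apply this on grids of mesh $1/N$ in the weights, thresholds and times that occur below. Lemma 1(i) then gives, for all $W\in\Omega$ and $r\ge0$,
$$
\tfrac1N\#\{i:\operatorname{gap}(a_i,W)\le r\}\le C(r+\varepsilon). \tag{5}
$$
Likewise, the fraction of samples with two preactivations of modulus at most $r$ is at most $C(r^2+\varepsilon)$. Moving $W$ to a grid point changes $\nabla\ell_i$ by $O(1/N)$, except on a fraction $O(\varepsilon)$ of samples. Hence, uniformly on $\Omega$,
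$$
\tfrac1N\textstyle\sum_i\nabla\ell_i=F_0+O(\varepsilon),\qquad \tfrac1N\sum_i|\Pi\nabla\ell_i|^2=\Psi+O(\varepsilon). \tag{6}
$$

**The linearized flow.** By symmetry, $\nabla^2L(\bar W_t)$ has no even–odd block. The path converges exponentially, so $\nabla^2L(\bar W_t)-\mathbf H$ is integrable in time. By Grönwall's inequality, the propagator of $\dot Y=-\nabla^2L(\bar W_t)Y$ from time $s$ to time $t$ has norm at most $Ce^{-c(t-s)}$ on even vectors and $Ce^{\mu(t-s)}$ on odd vectors. Since $\dot{\bar W}$ is an even solution, for $s\le t$ we have
$$
e^{-C(t-s)}v_s\le v_t\le Ce^{-c(t-s)}v_s,\qquad |\bar W_t-W^*|\le Cv_t,\qquad t_1\le C\log(1/h). \tag{7}
$$

**Proof of Lemma 2.** By Lemma 1(i) we may assume that $\varrho/v_t$ is small. It suffices to treat one pair of affine functions $\zeta=z_\nu^S(\cdot,\bar W_t)$ and $\zeta'_s=z_{\nu'}^{S'}(\cdot,\bar W_s)$. We may also assume that $|\zeta|\le r$ somewhere on the support, so that $|\nabla\zeta|\ge c$.

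Let $\beta(s)$ be the distance from $\zeta'_s$ to the line $\mathbb R\zeta$ in the space of affine functions. We claim that
$$
\mathbb P(|\zeta|\le r,\ |\zeta'_s|\le\varrho)\le Cr\varrho/\beta(s). \tag{8}
$$
Write $\zeta_s'=k\zeta+\zeta''$ with $|k|\le C$ and $\nabla\zeta''\perp\nabla\zeta$. On the event in (8) we have $|\zeta''|\le C\varrho$. If $\beta(s)=O(\varrho)$, the claim follows from Lemma 1(i). Otherwise the event is empty unless $|\nabla\zeta''|\ge c\beta(s)$, and then it lies in two orthogonal slabs of widths $Cr$ and $C\varrho/\beta(s)$.

Put $\beta_0=\sqrt{\varrho v_t}$. Let $E$ be the set of times $s\le t$ at which $\beta(s)\le\beta_0$ and $|\zeta_s'|\le\varrho$ somewhere on the support. For $s\in E$, regularity gives $|\nabla\zeta'_s|\ge c$, so the lines $\mathbb R\zeta_s'$ and $\mathbb R\zeta$ are close. By (A4) and compactness,
$$
\operatorname{dist}(\partial_s\zeta_s',\mathbb R\zeta)\ge cv_s .
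$$
Moreover $|\partial_s^2\zeta'_s|\le Cv_s$. So on an interval of fixed length around $s$, the curve $\zeta'$ modulo $\mathbb R\zeta$ advances in a fixed direction at speed at least $cv_s\ge c'v_t$. It follows that $E$ meets each unit interval in measure at most $C\beta_0/v_t$.

Use the bound $Cr$ on $E$ and (8) off $E$. The expectation is at most $Cr(\beta_0/v_t+\varrho/\beta_0)$, as required. ∎

**Proof of Lemma 3.** Unless $\operatorname{gap}(a_i,W)\le Ch$, we have $g_i=\nabla\ell_i(W)+O(h)$. So (5) and (6) give
$$
|\mathcal E|\le C(h+\varepsilon). \tag{9}
$$
Put $r=Mh$ and $\kappa=r/v_t\ge ch$. By (9) we may assume that $\kappa$ is small. Let $\varrho=r/\sqrt\kappa\le C\sqrt\kappa$.

We compare $p_i$ with a deterministic, symmetric function of the sample. Let $G_s(a,\omega)$ be $\Pi\nabla\ell(\bar W_s)$, convolved in $a$ with a smooth radial kernel of radius $\varrho$. Set
$$
q(a,\omega)=-h\int_0^te^{-\lambda(t-s)}G_s(a,\omega)\,ds .
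$$
Then $q$ is even in $x$, and $\|q\|\le Ch/\varrho\le C\sqrt\kappa$. Write $q_i=q(a_i,\omega_i)$ and $\tau_i=\tau_{t,C\varrho}(a_i)$. Unless $\operatorname{gap}(a_i,\bar W_s)\le C\varrho$, we have $\Pi g_i(s)=G_s(a_i,\omega_i)+O(\varrho)$. Integrating (2) therefore gives
$$
|p_i-q_i|\le Ch(\sqrt\kappa+\tau_i).
$$

The points $W+p_i$ and $W+q_i$ lie in one smooth piece of $\ell_i$, except possibly in two cases:

- $\operatorname{gap}(a_i,W+q_i)\le Ch\kappa^{1/8}$;
- $\tau_i>\kappa^{1/8}$ and $\operatorname{gap}(a_i,\bar W_t)\le Cr$.

For fixed $W$ and $t$, each case has probability at most $Cr\kappa^{1/8}$. The first bound is Lemma 1(i). The second follows from Lemma 2 and Markov's inequality, since $\sqrt{\varrho/v_t}=\kappa^{1/4}$. Also $\mathbb E\tau_i\le C\varrho$. On the sampling event we conclude that
$$
\Big|\frac1N\sum_ig_i-F_q(W)\Big|\le C(r\kappa^{1/8}+\varepsilon).
$$
Here $W$ and $t$ are first rounded to the grid in the comparison quantities. Rounding moves the points by $O(1/N)=O(h^2)$, which the thresholds above absorb.

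By symmetry, $F_q(\bar W_t)-F_0(\bar W_t)$ has no odd component. By Lemma 1(iii), the odd component of $F_q(W)-F_0(W)$ is then $O(r\sqrt\kappa)$. ∎

**Proof of Lemma 4.** Let $Y=W-\bar W$. As long as $|Y|\le Mh$ and $t\le t_1$,
$$
\dot Y=-\nabla^2L(\bar W_t)Y+O(M^2h^2)+\mathcal E .
$$
Duhamel's formula gives $|Y_{\rm even}|\le Ch$. By (7), $v_{t_1-s}\ge che^{cs}$. Lemma 3 therefore gives
$$
|Y_{\rm odd}|\le Ce^{\mu t_1}\big(h^{1+\delta}+t_1(\varepsilon+M^2h^2)\big)+Ch\int_0^\infty e^{\mu s}\min\{1,M^{9/8}e^{-cs/8}\}\,ds .
$$
If $\mu\le c\min(\delta,1/\log M)$, the first term is $o(h)$ and the second is at most $Ch\log M$. Fix $M$ so large that these bounds add up to less than $Mh/2$. By continuity, $|Y|\le Mh$ up to time $t_1$. From now on, constants may depend on $M$.

For $s\le t_1$, (7) shows that $d_s=|W(s)+p_i(s)-W_1|$ is at most $Che^{C_2(t_1-s)}$ for a constant $C_2$. If $d_s\le c\operatorname{gap}(a_i,W_1)$, then $|g_i(s)-\nabla\ell_i(W_1)|\le Cd_s$. In all cases this difference is bounded. Hence for any $\theta\in(0,1]$,
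$$
|g_i(s)-\nabla\ell_i(W_1)|\le C\big(d_s/\operatorname{gap}(a_i,W_1)\big)^\theta .
$$
Choose $\theta\le\min(\frac14,\lambda/(2C_2))$, and small enough that $e^{-\lambda t_1}\le Ch^\theta$; this is possible by (7). Integrating (2) gives the bound on $R_i$. ∎

**Proof of Lemma 5.** Let $q_{i2}=-\frac h\lambda\Pi\nabla\ell_i(W_2)$, and define
$$
X_i=\frac\lambda{2h}\big(|p_i(t_2)-q_{i2}|^2-R_i^2\big)+\frac1h\int_{t_1}^{t_2}|\dot p_i|^2\,dt,\qquad \bar X=\frac1N\sum_iX_i .
$$
Thus $X_i$ is the energy that sample $i$ stores or dissipates between $t_1$ and $t_2$. None of the estimates below depends on $t_2-t_1$.

*Step 1: the energy balance.* The columns of $V$ stay in the span of the $\xi_i$. By (A2),
$$
|V|^2=\frac{1+O(N^{-1/2})}{hN}\sum_i|p_i|^2,
$$
and the same relation holds for $\dot V$ and $\dot p_i$. Both $|V|^2$ and, by (1), $\int_{t_1}^{t_2}|\dot V|^2$ are $O(Kh)$. The relative errors therefore contribute $o(h^2)$.

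At $t=t_j$, for $j=1,2$, completing the square gives
$$
\ell_i(W_j+p_i)+\frac\lambda{2h}|p_i|^2=\ell_i(W_j)-\frac h{2\lambda}|\Pi\nabla\ell_i(W_j)|^2+\frac\lambda{2h}|p_i-q_{ij}|^2+\text{error}.
$$
The error is $O(h^2)$ if $\operatorname{gap}(a_i,W_j)>Ch$, and $O(h)$ otherwise. By (5), its average is $O(h^2)$. Substitute into (1) and apply (6), using $Kh\varepsilon=o(h^2)$. This yields
$$
L(W_2)-L(W_1)-\frac h{2\lambda}\big(\Psi(W_2)-\Psi(W_1)\big)+\bar X\le Ch^2. \tag{10}
$$

Let $\Gamma=\frac12(W_2-W^*)^T\mathbf H(W_2-W^*)$. Since $|W_1-W^*|\le Ch$ and $\mu\le K^{-2}$,
$$
L(W_2)-L(W_1)=\Gamma+O(h^2),\qquad \Gamma\ge c|\Delta_{\rm even}|^2-Ch^2. \tag{11}
$$
By symmetry, $\nabla\Psi(W^*)$ has no odd component. So the $\Psi$ term in (10) has modulus at most $Ch|\Delta_{\rm even}|+o(h^2)\le\frac12\Gamma+Ch^2$. We obtain
$$
\tfrac12\Gamma+\bar X\le Ch^2. \tag{12}
$$

*Step 2: far samples return almost no energy.* For a far sample, $|q_{i1}-q_{i2}|\le CKh^2$. By (2), $|\dot p_i+\lambda(p_i-q_{i2})|\le\eta$, where $\eta=CKh^2$. Put $R(t)=|p_i(t)-q_{i2}|$. Then
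$$
|\dot p_i|^2\ge(\lambda R-\eta)_+|\dot R|\ge-\frac1{2\lambda}\frac d{dt}(\lambda R-\eta)_+^2 .
$$
Integrating gives
$$
X_i\ge\frac\lambda{2h}\big((R_i-C\eta)_+^2-R_i^2\big)\ge-CKhR_i .
$$
By Lemma 4 and a dyadic sum in (5), the average of $R_i$ is $O(h^{1+\theta})$. The far samples therefore contribute at least $-o(h^2)$ to $\bar X$.

*Step 3: each snap costs energy.* Let sample $i$ snap, and let $n_i=\nabla_Wz(W_1)$ in (4). The gradient $\nabla_az$ is the first-layer weight matrix applied to $\Pi n_i$, so regularity gives $|\Pi n_i|\ge c$. By (4),
$$
J:=|q_{i2}-q_{i1}|=\frac h\lambda|\gamma_i|\,|\Pi n_i|+O(Kh^2)\ge ch .
$$
Equation (4) also shows that $\ell_i=\min(\ell_i^-,\ell_i^+)$ on the ball. Its limiting subgradients are therefore gradients of one of the two branches. So at almost every time,
$$
\dot p_i=-\lambda(p_i-q)+O(Kh^2)\qquad\text{with } q\in\{q_{i1},q_{i2}\}.
$$
Let $\zeta=\langle p_i-q_{i1},q_{i2}-q_{i1}\rangle/J$. Whenever $\zeta\in[J/4,J/2]$, either choice of $q$ gives $|\dot\zeta|\ge\lambda J/8$.

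Suppose first that $R_i\le J/4$. If $\zeta(t_2)\le J/2$, then $|p_i(t_2)-q_{i2}|\ge J/2$. Otherwise $\zeta$ crosses $[J/4,J/2]$, and $\int\dot\zeta^2\,dt\ge\lambda J^2/32$. In both cases
$$
X_i\ge ch-CR_i^2/h. \tag{13}
$$
If instead $R_i>J/4$, then (13) follows from $X_i\ge-\lambda R_i^2/(2h)$, which holds for every sample.

*Step 4: summation.* By Lemma 4 and a dyadic sum in (5),
$$
\frac1N\sum_{i\text{ not far}}\frac{R_i^2}h\le CK^{1-2\theta}h^2 .
$$
Steps 2 and 3 now give $\bar X\ge ch\pi-CK^{1-2\theta}h^2$. By (12),
$$
\tfrac12\Gamma+ch\pi\le CK^{1-2\theta}h^2 .
$$
Together with (11), this bounds $\pi$ and $\Delta_{\rm even}$. Finally, $\Delta^T\mathbf H\Delta\le2\Gamma+CKh^2$. ∎

**Proof of Lemma 6.** Put $D_i=\langle\nabla\ell_i(W_2)-\nabla\ell_i(W_1),\Delta\rangle$. By (6) and Lemma 5,
$$
\lambda K^2h^2+\frac1N\sum_iD_i=\Delta^T\mathbf H\Delta+o(h^2)\le CKh^2. \tag{14}
$$
We bound $D_i$ from below in three cases.

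*The pattern is the same at $W_1$ and $W_2$.* With this pattern frozen, the output is affine in the odd weights, so the loss is convex in them. Hence $D_i\ge-C|\Delta_{\rm even}||\Delta|\ge-CK^{3/2}h^2$.

*The pattern differs and the sample is not simple.* Such samples form a fraction at most $C(K^2h^2+\varepsilon)=o(h)$, and $|D_i|\le CKh$. They contribute $o(h^2)$.

*The pattern differs and the sample is simple.* By (4), $D_i=\gamma_i|\langle n_i,\Delta\rangle|+O(K^2h^2)$. By (5), such samples form a fraction at most $CKh$. Those that do not snap contribute at least $-C_3\gamma_0K^2h^2-o(h^2)$, where $C_3$ does not depend on $\gamma_0$. Those that snap contribute at least $-CKh\pi$.

Take $\gamma_0=\lambda/(2C_3)$. Then (14) gives $CKh\pi\ge\frac\lambda2K^2h^2-CK^{3/2}h^2$, which proves the lemma. ∎

**Proof of Theorem 4.** In both cases we find a process $Y$ with $Y(0)=\sigma Z$ and $W=\bar W+Y+O(h)$. While $Y$ is small and $t\le N$, it will satisfy
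$$
\dot Y=-\nabla^2L(\bar W_t)Y+O(|Y|^2)+o(1)\sup_{s\le t}|Y(s)|+o(\sigma). \tag{15}
$$
In case (a), take $Y=W-\bar W$ and use (9), whose proof did not require (3).

In case (b), let $(\tilde W,\tilde p(a,\omega))$ solve
$$
\dot{\tilde W}=-\lambda\tilde W-\mathbb E\nabla\ell(\tilde W+\tilde p),\qquad \dot{\tilde p}=-\lambda\tilde p-h\Pi\nabla\ell(\tilde W+\tilde p),
$$
starting from $(\bar W_0,0)$. By uniqueness and symmetry, $\tilde W$ has no odd component. Stability of the even block then gives $|\tilde W-\bar W|\le Ch$. Take $Y=W-\tilde W$. Since $\nabla\ell_i$ is now Lipschitz, (2) gives
$$
|p_i-\tilde p(a_i,\omega_i)|\le Ch\big(\sup_{s\le t}|Y(s)|+\varepsilon\big).
$$
Taylor's theorem and Hoeffding's inequality on a grid of times yield (15).

Fix a narrow cone around the eigenspace of $\mathbf H$ for $-\mu$, on which $Y^T\mathbf HY\le-\frac\mu2|Y|^2$. There is $\eta>0$ such that, whenever $|\dot Y+\mathbf HY|\le\eta|Y|$, this cone is invariant and $\frac d{dt}|Y|\ge\frac\mu4|Y|$ on it.

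The matrix $\nabla^2L(\bar W_t)-\mathbf H$ is integrable. By Levinson's theorem [18], the linear part of (15) has a basis of solutions $e^{-\alpha_jt}(e_j+o(1))$, where $(\alpha_j,e_j)$ are the eigenpairs of $\mathbf H$. So for almost every odd $Z$, the linear solution eventually lies in the interior of the cone.

On bounded time intervals, $Y/\sigma$ converges to that linear solution. Thus, with probability arbitrarily close to one, $Y$ lies in the cone with $|Y|\ge c\sigma$ at some large fixed time. By (15), it then stays in the cone and grows to a fixed small radius $\eta'$, which takes time of order $\log(1/\sigma)$. At that time $W=W^*+Y+o(1)$, and so $L(W)\le L(W^*)-\mu\eta'^2/8$. ∎

**Proof of Proposition 1.** With the teacher's labels, $\mathbb E\ell$ vanishes on the rescaling orbit of $W^\circ$. By identifiability, its Hessian is positive definite transversally to the orbit. On the orbit, $|W|^2$ is coercive and has positive definite Hessian in the logarithms of the scales. For small $\lambda$, the implicit function theorem gives a regular, nondegenerate local minimum $W^*$ of $L$ near the orbit's point of least norm. No rescaling direction is supported on the first-layer biases, so the corresponding block $\mathbf B$ of $\nabla^2\mathbb E\ell(W^*)$ is positive definite. Let $(b_l,\phi_l)$, $l\le n_1$, be its eigenpairs.

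Appending an independent centred feature of variance $s$, with zero weights, leaves $W^*$ critical and adds the block $\lambda I+s\mathbf B$ to the Hessian. Append $n_1$ such features $a''_l$, with variances $1/b_l$ and Lipschitz, compactly supported densities. We count them as part of $a'$. The vector $e$ with weights $\phi_l$ on feature $a''_l$ is then an eigenvector with eigenvalue $\lambda+1$. Hence there is a trajectory $\bar W_t=W^*+e^{-(\lambda+1)t}(e+o(1))$ [18].

If $z_\nu^S(\cdot,W^*)$ vanishes somewhere on the support, regularity gives $\Pi\nabla_Wz^S_\nu\ne0$. Therefore
$$
\partial_ez_\nu^S=\sum_la''_l\,\langle\Pi\nabla_Wz_\nu^S,\phi_l\rangle
$$
depends on $a''$, while $z_\nu^S(\cdot,W^*)$ does not. So (A3) and (A4) hold on a tail of this trajectory.

Finally, append an independent symmetric feature $x$ of variance one, with a density of the same kind. Choose a point of $\{\rho>0\}$ at which exactly one preactivation vanishes and the slope of $y(\cdot,W^*)$ jumps. Let $\chi$ be a small bump around this point, with the sign of the jump. The Hessian $\mathbf Q$ of $\mathbb E[\chi y]$ in the first-layer biases is then non-zero and positive semidefinite.

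Since $\mathbb E[x^2-1]=0$, the term $\vartheta(x^2-1)\chi$ changes $L$ on the even subspace only by a constant. The path and the even block are therefore unaffected. The odd block is
$$
\lambda I+\mathbf B-\vartheta\operatorname{Var}(x^2)\,\mathbf Q .
$$
Its least eigenvalue is concave in $\vartheta$, is positive at $\vartheta=0$, and tends to $-\infty$. It has a unique positive zero, which is $\vartheta_c$. ∎
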